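# A global maximum principle for nonlinear age-structured systems on an infinite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper gives necessary conditions for weakly overtaking optimality for nonlinear age-structured systems in which an aggregated state and a boundary control may enter both the dynamics and the birth law. The data are assumed smooth in the state, and the distant part of the objective is assumed insensitive to small disturbances of the state. The adjoint function is explicit, and the maximization condition is global in both controls. It couples a static problem at a given time with a control problem for the cohort born at that time. Under the same assumptions, this condition is equivalent to first-order stationarity with respect to bounded variations on sets of small measure in a bounded time interval. The result contains the theorem of Skritek and Veliov for affine systems and answers their question about the boundary control.

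**Keywords:** age-structured systems, infinite horizon, maximum principle, boundary control, overtaking optimality

**MSC Classification:** 49K20, 93C20, 92D25, 35F15

## 1 Introduction

Models of harvesting, population policy and vintage capital lead to control problems for age-structured equations, usually without a natural terminal time. On a finite horizon, maximum principles for such problems are well established [6, 9]. On an infinite horizon one must also decide which solution of the adjoint system to use.

Skritek and Veliov [14], building on the ODE theory in [2, 3, 4], defined this solution by a formula and proved a maximum principle in normal form. Their system is affine in the state, the aggregated state is absent from the differential equation, and the condition for the boundary control is only local. They single out dynamics depending on the aggregate as the difficult case, and they ask whether a global condition holds for the boundary control. The first difficulty is still present in the recent paper [17], which derives the adjoint system of a density-dependent harvesting model formally and leaves a rigorous infinite-horizon principle open.

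We address both issues under a smoothness assumption (A1) and a tail assumption (A2), which together are implied by the assumptions of [14].

- Theorem 1 is a normal-form maximum principle with an explicit adjoint function, for nonlinear systems with the aggregate in the dynamics. It is global in both controls. Neither convexity of the control sets nor differentiability in the controls is required.
- Theorem 2 shows that the new maximization condition is necessary *and sufficient* for first-order stationarity in the Ekeland metric [8], for bounded variations on bounded time intervals. Thus such variations yield no further first-order condition.

Global maximization of the usual Hamiltonian in the boundary control is false, even within the class of [14]. Theorem 1 gives the correct replacement. Assumption (A2) cannot simply be omitted, since without it there may be no nontrivial multiplier at all. Both facts are shown in Section 6.

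Several ideas come from earlier work. For local hyperbolic systems on a finite horizon, it is known that the pointwise principle may fail for boundary controls [1, 16]. It is also known that variations on strips along characteristics lead to auxiliary ODE problems, the so-called variational maximum principle [1, 15]. The cohort part of our condition is of this kind. Assumption (A2) is an age-structured counterpart of uniformity conditions used for ODEs in [4, 5]; see [13] for ODE results without such conditions. To our knowledge, the joint period–cohort condition, its converse, and its validity for nonlinear nonlocal systems on an infinite horizon are new.

Section 2 states the problem, and Section 3 collects auxiliary facts. The results are formulated in Section 4 and proved in Section 5. Section 6 contains examples and applications. Technical proofs are deferred to the Appendix.

## 2 Formulation of the problem

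Let $\omega>0$, $D=[0,\infty)\times[0,\omega]$ and $D_T=[0,T]\times[0,\omega]$. The problem is

$$\max_{u,v}\int_0^\infty\!\!\int_0^\omega g(t,a,y(t,a),z(t),u(t,a),v(t))\,da\,dt \tag{1}$$

subject to $u(t,a)\in U$, $v(t)\in V$ and

$$\mathcal Dy(t,a)=f(t,a,y(t,a),z(t),u(t,a),v(t)),\tag{2}$$

$$y(t,0)=\varphi(t,z(t),v(t)),\qquad y(0,a)=y_0(a),\tag{3}$$

$$z(t)=\int_0^\omega h(t,a,y(t,a),u(t,a),v(t))\,da.\tag{4}$$

Here $y\in\mathbf R^n$, $z\in\mathbf R^m$, and $\mathcal D$ is the derivative in the direction $(1,1)$. The sets $U,V$ are arbitrary nonempty subsets of Euclidean spaces. Controls are Borel measurable and locally bounded.

A solution $(y,z)$ is locally bounded, $y$ is absolutely continuous on almost every characteristic $t-a=s$, and (2)–(4) hold almost everywhere. We call this characteristic *cohort* $s$, where $s>-\omega$. A process $(u,v,y,z)$ is *admissible* if it is defined on all of $D$.

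**Assumption (A1).** The function $y_0$ is bounded and measurable. The functions $f,g,h,\varphi$ are Borel measurable and differentiable in $(y,z)$. They and their first derivatives in $(y,z)$ are continuous in $(y,z,u,v)$. On every bounded set they are bounded and Lipschitz in $(y,z)$, uniformly in the other arguments.

Let $J_T(u,v)$ be the integral (1) taken over $D_T$. We use the following notion from [7].

**Definition 1.** An admissible process $(\hat u,\hat v,\hat y,\hat z)$ is *weakly overtaking optimal* (WOO) if, for every admissible process,

$$\liminf_{T\to\infty}\,[J_T(u,v)-J_T(\hat u,\hat v)]\le0 .$$

We fix an admissible reference process $(\hat u,\hat v,\hat y,\hat z)$. As in [14], arguments taking their reference values are omitted. We write $\Delta y=y-\hat y$, $\Delta z=z-\hat z$ and $\langle\xi,\delta\rangle=\int_0^\omega\xi(a)\delta(a)\,da$.

For $S>0$ and $\delta\in L_\infty(0,\omega)$, let $(y^\delta,z^\delta)$ solve the system for $t\ge S$ with the controls $(\hat u,\hat v)$ and with $y^\delta(S,\cdot)=\hat y(S,\cdot)+\delta$. For $S\le T\le T'$ put

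$$I_{T,T'}(\delta)=\int_T^{T'}\!\!\int_0^\omega[g(t,a,y^\delta,z^\delta)-g(t,a)]\,da\,dt .$$

**Assumption (A2).** For every $S>0$, the solution $(y^\delta,z^\delta)$ exists on $[S,\infty)$ when $\|\delta\|_\infty$ is small enough, and

$$\varepsilon_S(T):=\limsup_{\|\delta\|_\infty\to0}\ \sup_{T'\ge T}\frac{|I_{T,T'}(\delta)|}{\|\delta\|_\infty}\longrightarrow0\qquad(T\to\infty).$$

The integral (1) itself need not converge. By (5) below, it suffices to verify (A2) for large $S$. Sufficient conditions are given in Proposition 1.

## 3 Preliminaries

**3.1. Truncation and stability.** Fix $S$, and let $M$ bound the reference process on $D_S$. Allow only control values of norm at most $M$. Multiply the data by smooth compactly supported cut-off functions of their state arguments, equal to one for $|y|,|z|\le M+1$. The *truncated* data and their state derivatives are bounded and globally Lipschitz in $(y,z)$ on $D_S$.

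The truncated system has a unique bounded solution for all such controls and all bounded initial data. Indeed, given $y$, compute $z$ from (4) and solve (2), (3) along the characteristics to obtain $\tilde y$. Then

$$\|\tilde y_1(t)-\tilde y_2(t)\|_1\le C\int_0^t\|y_1(\theta)-y_2(\theta)\|_1\,d\theta,$$

so an iterate of the map $y\mapsto\tilde y$ is a contraction.

The same estimate and Gronwall's inequality give uniqueness for the original system. They also show that, for each finite $T>S$ and small $\delta$, the solution $(y^\delta,z^\delta)$ exists on $[S,T]$ and

$$|y^\delta-\hat y|+|z^\delta-\hat z|\le C_T\|\delta\|_\infty\quad\text{for } S\le t\le T.\tag{5}$$

**3.2. The adjoint system.** The adjoint system for row vectors $\xi(t,a)$, $\zeta(t)$ is

$$-\mathcal D\xi=\xi f_y+\zeta h_y+g_y,\qquad \xi(t,\omega)=0,\tag{6}$$

$$\zeta(t)=\xi(t,0)\varphi_z(t)+\int_0^\omega[\xi f_z+g_z](t,a)\,da.\tag{7}$$

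Let $Y(\theta;t,a)$ solve $\partial_\theta Y=f_y(\theta,a+\theta-t)Y$ with $Y(t;t,a)=I$. For $k=g$ or $k=h$, and $0\le\theta-t\le\omega$, put

$$\Gamma_k(\theta,t)=k_y(\theta,\theta-t)Y(\theta;t,0)\varphi_z(t)+\int_0^{\omega-\theta+t}k_y(\theta,a+\theta-t)Y(\theta;t,a)f_z(t,a)\,da,$$

and set $\Gamma_k=0$ otherwise. The kernel $K=\Gamma_h$ is locally bounded. It therefore has a locally bounded Volterra resolvent $R$, the sum of its iterated kernels [10].

Denote by $(\xi^T,\zeta^T)$ the solution of (6), (7) on $D_T$ with $\xi^T(T,\cdot)=0$. Integration of (6) gives

$$\xi^T(t,a)=\int_t^{\min\{T,\,t+\omega-a\}}[g_y+\zeta^T(\theta)h_y](\theta,a+\theta-t)\,Y(\theta;t,a)\,d\theta.\tag{8}$$

After this substitution, (7) becomes $\zeta^T(t)=\psi^T(t)+\int_t^T\zeta^T(\theta)K(\theta,t)\,d\theta$. Hence

$$\zeta^T(t)=\psi^T(t)+\int_t^T\psi^T(\theta)R(\theta,t)\,d\theta,\qquad \psi^T(t):=\int_0^\omega g_z(t,a)\,da+\int_t^T\Gamma_g(\theta,t)\,d\theta.\tag{9}$$

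**3.3. The increment formula.** Given a solution $(\xi,\zeta)$ of (6), (7), define the Hamiltonian $\mathcal H(t,a,y,z,u,v)=g+\xi(t,a)f+\zeta(t)h$ and the excess functions

$$\mathcal E(t,a,y,z,u,v)=\mathcal H(t,a,y,z,u,v)-\mathcal H(t,a)-\mathcal H_y(t,a)(y-\hat y)-\mathcal H_z(t,a)(z-\hat z),$$

$$\mathcal B(t,z,v)=\xi(t,0)\,[\varphi(t,z,v)-\varphi(t)-\varphi_z(t)(z-\hat z)].$$

Let $(y,z)$ solve the system on $[\tau,S]$ with controls $(u,v)$ and any initial state at time $\tau$. Integrate $\mathcal D(\xi\Delta y)$ over $[\tau,S]\times[0,\omega]$, add the increment of (4) multiplied by $\zeta$, and use (6), (7). This gives the classical identity

$$\int_\tau^S\!\!\int_0^\omega[g(t,a,y,z,u,v)-g(t,a)]\,da\,dt+\langle\xi(t),\Delta y(t)\rangle\Big|_{t=\tau}^{t=S}=\int_\tau^S\Big[\int_0^\omega\mathcal E\,da+\mathcal B\Big]dt.\tag{10}$$

## 4 Main result: the maximum principle

We first identify the adjoint function.

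**Lemma 1.** *Let (A1), (A2) hold. Then the limit*

$$\hat\zeta(t)=\lim_{T\to\infty}\Big[\psi^T(t)+\int_t^T\psi^T(\theta)R(\theta,t)\,d\theta\Big]\tag{11}$$

*exists in $L_\infty^{\rm loc}(0,\infty)$. Together with*

$$\hat\xi(t,a)=\int_t^{t+\omega-a}[g_y+\hat\zeta(\theta)h_y](\theta,a+\theta-t)\,Y(\theta;t,a)\,d\theta\tag{12}$$

*it solves (6), (7). Moreover, for every $S>0$,*

$$\limsup_{T\to\infty}|I_{S,T}(\delta)-\langle\hat\xi(S),\delta\rangle|=o(\|\delta\|_\infty).\tag{13}$$

From now on $\mathcal H,\mathcal E,\mathcal B$ are formed with $(\hat\xi,\hat\zeta)$.

A *test triple* $q=(p,v,w)$ consists of a point $v\in V$ and two bounded measurable functions $p,w:[0,\omega]\to U$. At a time $s>0$, the pair $(p,v)$ replaces the controls of that period. The function $w$ replaces the lifetime control of the cohort born in that period. Accordingly, define

$$z_q=\int_0^\omega h(s,a,\hat y(s,a),p(a),v)\,da,$$

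$$x'(a)=f(s+a,a,x(a),\hat z(s+a),w(a),\hat v(s+a)),\qquad x(0)=\varphi(s,z_q,v).\tag{14}$$

The triple is *feasible at $s$* if $x$ exists on $[0,\omega]$. Its value is

$$\begin{aligned}\mathcal L_s(q)={}&\int_0^\omega[g+\hat\xi(s,a)f]\big(s,a,\hat y(s,a),z_q,p(a),v\big)\,da\\&+\int_0^\omega[g+\hat\zeta(s+a)h]\big(s+a,a,x(a),\hat z(s+a),w(a),\hat v(s+a)\big)\,da.\end{aligned}\tag{15}$$

For $-\omega<s<0$ only $w$ matters. In this case the first integral is dropped, and the differential equation and the second integral are taken on $[-s,\omega]$, with $x(-s)=y_0(-s)$.

The reference triple is $\hat q_s=(\hat u(s,\cdot),\,\hat v(s),\,\hat u(s+\cdot,\cdot))$.

**Theorem 1.** *Let (A1) hold, and let $(\hat u,\hat v,\hat y,\hat z)$ be a WOO process satisfying (A2). Then the functions (11), (12) solve the adjoint system (6), (7), and for almost every $s>-\omega$*

$$\mathcal L_s(\hat q_s)=\max\{\mathcal L_s(q):\ q\text{ feasible at }s\}.\tag{16}$$

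To state the converse, put

$$\rho(u,v)=\operatorname{meas}\{(t,a):u\ne\hat u\}+\operatorname{meas}\{t:v\ne\hat v\}.$$

For $S>\omega$, let $\mathcal K(S,M)$ be the set of admissible processes with $(u,v)=(\hat u,\hat v)$ for $t>S-\omega$ and $|u|,|v|,|y|,|z|\le M$ on $D_S$.

**Theorem 2.** *Let (A1) hold, and let an admissible reference process, optimal or not, satisfy (A2). Then the following are equivalent.*

*(a) Condition (16) holds for almost every $s>-\omega$.*

*(b) For all $S>\omega$, $M>0$ and $\varepsilon>0$ there is $\rho_0>0$ such that every process in $\mathcal K(S,M)$ with $\rho(u,v)\le\rho_0$ satisfies*

$$\limsup_{T\to\infty}\,[J_T(u,v)-J_T(\hat u,\hat v)]\le\varepsilon\,\rho(u,v).$$

*(c) Statement (b) holds with $\liminf$ in place of $\limsup$.*

A WOO process satisfies (c), so Theorem 1 follows from Lemma 1 and Theorem 2.

The gain $\mathcal M_s(q):=\mathcal L_s(q)-\mathcal L_s(\hat q_s)$ has the representation

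$$\mathcal M_s(q)=\int_0^\omega\mathcal E(s,a,\hat y,z_q,p,v)\,da+\mathcal B(s,z_q,v)+\int_0^\omega\mathcal E(s+a,a,x,\hat z,w,\hat v)\,da.\tag{17}$$

To see this, put $e=\hat\xi(s,0)(x(0)-\hat y(s,0))$. By (7), the first two terms equal the increment of the first integral in (15) plus $e$. Integrating the derivative of $\hat\xi(x-\hat y)$ along the cohort shows that the last term equals the increment of the second integral minus $e$. For $s<0$ only the last term is present, taken over $[-s,\omega]$.

The familiar conditions follow from (17). Put

$$\mathcal H^b(t,v)=\int_0^\omega\mathcal H(t,a,\hat y,\hat z,\hat u,v)\,da+\hat\xi(t,0)\varphi(t,\hat z,v).$$

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold almost everywhere.*

*(i) $\mathcal H(t,a,\hat u(t,a))=\max_{u\in U}\mathcal H(t,a,u)$.*

*(ii) Suppose that $V$ is convex and the data are continuously differentiable in $v$, with derivatives bounded on bounded sets. Then $\mathcal H^b_v(t,\hat v(t))(v-\hat v(t))\le0$ for all $v\in V$.*

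*(iii) Suppose that $h$ does not depend on $v$, that $f$ has at most linear growth in $y$, and that $y\mapsto\mathcal H(t,a,y)$ is convex. Then $\mathcal H^b(t,\hat v(t))=\max_{v\in V}\mathcal H^b(t,v)$.*

We close the section with sufficient conditions for (A2). The first is a slightly weakened form of the growth hypotheses in [14]. The second is a dominating discount condition in the spirit of [2, 3], with the growth rate taken from the linearized system.

**Proposition 1.** *Under (A1), each of the following implies (A2).*

*(a) The system is affine in $(y,z)$ and $f$ does not depend on $z$. For all $(y,z)$ one has $|g_y(t,a,y,z)|+|g_z(t,a,y,z)|\le\ell(t)$, and*

$$|R(\theta,t)|\int_0^\omega\big[\ell(\theta+a)\,|Y(\theta+a;\theta,0)|\,|\varphi_z(\theta)|+\ell(\theta)\big]\,da\le\lambda(\theta,t)\qquad(\theta\ge t),$$

*where $\ell,\lambda$ are measurable and $t\mapsto\int_t^\infty\lambda(\theta,t)\,d\theta$ is locally integrable.*

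*(b) For the reference controls and $|y-\hat y|,|z-\hat z|\le1$, the derivatives $f_y,f_z,h_y,\varphi_z$ are bounded and Lipschitz in $(y,z)$ uniformly on $D$, and $|g_y|+|g_z|\le Ce^{-rt}$. Moreover, $|R(\theta,t)|\le Ce^{\gamma(\theta-t)}$ for some $\gamma<r$. If $\gamma\ge0$, it is also required that, for each $S$ and all small $\delta$, the solution $(y^\delta,z^\delta)$ exists on $[S,\infty)$ and $|g(t,a,y^\delta,z^\delta)-g(t,a)|\le C_Se^{-rt}$.*

In case (a), dominated convergence turns (11) into $\hat\zeta(t)=\psi^\infty(t)+\int_t^\infty\psi^\infty(\theta)R(\theta,t)\,d\theta$, which is the formula of [14]. Thus Proposition 1(a) and Corollary 1(i), (ii) recover [14, Theorem 1]. (If $U$ or $V$ is not closed, we read the local bounds of [14] as bounds on bounded sets.)

In case (b) with $\gamma<0$, the undiscounted case $r=0$ is allowed.

## 5 Proof of the maximum principle

Every point $(t,a)$ lies on one period and on one cohort. We assign each point at which $u$ is changed to one of these two lines. An arbitrary variation is then described by a family of test triples, and Part 1 shows that its gain is nearly the integral of their gains. Part 2 applies this to a special variation to obtain necessity. Part 3 finds, for any variation, an assignment with a small error, and this gives sufficiency.

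**Part 1: decoupling.** Fix $S>\omega$ and $M$, and use the truncated data of Section 3.1. The constants $C$ depend on $S$ and $M$, but not on the variation.

Let $(u,v)$ be bounded by $M$ and equal to $(\hat u,\hat v)$ for $t>S-\omega$. Let $(y,z)$ be the corresponding solution on $D_S$, let $\rho=\rho(u,v)$, and put

$$\Lambda=J_S(u,v)-J_S(\hat u,\hat v)+\langle\hat\xi(S),\Delta y(S)\rangle .$$

Take any Borel partition $E=E_1\cup E_2$ of the set $E=\{u\ne\hat u\}$. Let $u_i=u$ on $E_i$ and $u_i=\hat u$ elsewhere. For $B\subset D$ write

$$|B|_s=\operatorname{meas}\{a:(s,a)\in B\},\qquad |B|^s=\operatorname{meas}\{a:(s+a,a)\in B\}.$$

Let $\chi$ be the indicator of $\{t\ge0:v(t)\ne\hat v(t)\}$, and define

$$d(s)=|E|_s+|E|^s+\chi(s),\qquad b(s)=|E_2|_s+|E_1|^s,\qquad\bar b=\operatorname{ess\,sup}b .$$

Then $b\le d$, $\int d\le2\rho$, and $d(s)=0$ for $s>S-\omega$.

Consider the triples $q_s=(u_1(s,\cdot),\,v(s),\,u_2(s+\cdot,\cdot))$. Put $z^\circ(s)=z_{q_s}$, and let $y^\circ(s+a,a)$ be the trajectory (14) of $q_s$. For $s>S-\omega$ we have $q_s=\hat q_s$.

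**Lemma 2.** *For almost every $t\le S$ and along almost every cohort in $D_S$,*

$$|z^\circ(t)-\hat z(t)|\le Cd(t),\qquad|y^\circ(t,a)-\hat y(t,a)|\le Cd(t-a),\tag{18}$$

$$|\Delta z(t)|\le C(\rho+d(t)),\qquad|\Delta y(t,a)|\le C(\rho+d(t-a)),\tag{19}$$

$$|z-z^\circ|+|y-y^\circ|\le C(\rho+\bar b).\tag{20}$$

*In particular, $\|\Delta y(S,\cdot)\|_\infty\le C\rho$.*

We claim that

$$\Big|\Lambda-\int_{-\omega}^S\mathcal M_s(q_s)\,ds\Big|\le C\rho(\rho+\bar b).\tag{21}$$

By (10),

$$\Lambda=\iint_{D_S}\mathcal E(y,z,u,v)\,da\,dt+\int_0^S\mathcal B(z,v)\,dt,$$

where the arguments $t,a$ are suppressed. The state derivatives of $\mathcal E$ and $\mathcal B$ vanish at the reference point. Hence, by (18) and (19), on the segment joining $(y,z)$ and $(y^\circ,z^\circ)$ we have

$$|\mathcal E_y|+|\mathcal E_z|\le C\big(\rho+d(t)+d(t-a)+\mathbf 1_E\big),\qquad|\mathcal B_z|\le C(\rho+d(t)).$$

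Both bounds have integral at most $C\rho$. By (20), replacing $(y,z)$ with $(y^\circ,z^\circ)$ therefore changes $\Lambda$ by at most $C\rho(\rho+\bar b)$.

In view of (17), it remains to estimate the integral over $D_S$ of

$$\Theta=\mathcal E(y^\circ,z^\circ,u,v)-\mathcal E(\hat y,z^\circ,u_1,v)-\mathcal E(y^\circ,\hat z,u_2,\hat v).$$

We use (18) and the identity $\mathcal E(\hat y,\hat z,\hat u,\hat v)=0$ on three sets.

- On $E_1$ we have $u_1=u$ and $u_2=\hat u$. Comparing the first two terms of $\Theta$, and the third with zero, gives $|\Theta|\le C|y^\circ-\hat y|\le Cd(t-a)$. The integral over $E_1$ is at most $C\int d(s)|E_1|^s\,ds\le C\rho\bar b$.

- On $E_2$ we have $u_2=u$ and $u_1=\hat u$. Comparing the first and third terms, and the second with zero, gives $|\Theta|\le C(|z^\circ-\hat z|+\chi(t))\le Cd(t)$. The integral over $E_2$ is at most $C\int d(t)|E_2|_t\,dt\le C\rho\bar b$.

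- Outside $E$, the function $\Theta$ is the increment of $\mathcal E(\cdot,z^\circ,\hat u,v)-\mathcal E(\cdot,\hat z,\hat u,\hat v)$ between $\hat y$ and $y^\circ$. The derivative of this difference is bounded by $C(|z^\circ-\hat z|+\chi(t))$. Hence $|\Theta|\le Cd(t)\,d(t-a)$, and the integral is at most $C\rho^2$.

This proves (21).

Suppose in addition that $|y|,|z|\le M+1$ on $D_S$. Then $(y,z)$ solves the original system. Since $\delta=\Delta y(S,\cdot)$ satisfies $\|\delta\|_\infty\le C\rho$, assumption (A2) extends the process to an admissible one when $\rho$ is small. By (13),

$$\limsup_{T\to\infty}|J_T(u,v)-J_T(\hat u,\hat v)-\Lambda|=o(\rho),\tag{22}$$

uniformly over all such variations.

**Part 2: (c) implies (a).** Let $\mathcal Q$ be the countable family of triples in which $v$ belongs to a fixed countable dense subset of $V$, and $p,w$ are step functions with rational break points and values in a fixed countable dense subset of $U$.

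Every triple is an almost everywhere limit of a uniformly bounded sequence from $\mathcal Q$. Fix $s$ and suppose that the limit triple is feasible at $s$. By dominated convergence and continuous dependence for (14), the approximating triples are eventually feasible and their values converge. So, if (16) fails at $s$, it fails for a member of $\mathcal Q$.

Assume that (a) is false. By countability, there are a triple $q=(p,v_*,w)\in\mathcal Q$, numbers $\eta,M,S>0$, and a set $A\subset(-\omega,S-2\omega)$ of positive measure such that, for every $s\in A$,

$$q\text{ is feasible at }s,\qquad|z_q|,\,|x|\le M,\qquad\mathcal M_s(q)\ge\eta .$$

These conditions define a measurable set, because they can be tested with truncated data. Enlarge $M$ so that it also bounds $q$ and the reference process on $D_S$.

For small $\alpha>0$ choose a Borel set $A_\alpha\subset A$ of measure $\alpha$. Put $v(t)=v_*$ for $t\in A_\alpha$ and $v(t)=\hat v(t)$ otherwise, and

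$$u(t,a)=\begin{cases}p(a),&t\in A_\alpha,\\ w(a),&t\notin A_\alpha,\ t-a\in A_\alpha,\\ \hat u(t,a),&\text{otherwise.}\end{cases}$$

Take $E_1=E\cap\{t\in A_\alpha\}$ and $E_2=E\setminus E_1$. Then $\rho\le(2\omega+1)\alpha$ and $\bar b\le2\alpha$.

For $s\notin A_\alpha$ we have $q_s=\hat q_s$. For $s\in A_\alpha$, the triple $q_s$ differs from $q$ only in its third component, on a set of ages of measure at most $\alpha$. Its trajectory is therefore within $C\alpha$ of that of $q$, and $\mathcal M_s(q_s)\ge\eta-C\alpha$.

By (20), the solution of the truncated system satisfies $|y|,|z|\le M+C\alpha$. For small $\alpha$ it thus extends to a process in $\mathcal K(S,M+1)$. Now (21) and (22) give

$$\liminf_{T\to\infty}\,[J_T(u,v)-J_T(\hat u,\hat v)]\ge\eta\alpha-C\alpha^2-o(\alpha).$$

This contradicts (c) for $\varepsilon<\eta/(2\omega+1)$.

**Part 3: (a) implies (b).** Consider a process in $\mathcal K(S,M)$, where $M$ may be assumed to bound the reference process on $D_S$. The function $d$ does not depend on the partition, so we may choose

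$$E_1=\{(t,a)\in E:\ d(t)\ge d(t-a)\},\qquad E_2=E\setminus E_1 .$$

If $(s,a)\in E_2$, then $d(s-a)>d(s)$. If $(s+a,a)\in E_1$, then $d(s+a)\ge d(s)$. The first kind of point gives an index below $s$, and the second an index above $s$. By Chebyshev's inequality, whenever $d(s)>0$,

$$b(s)\le\operatorname{meas}\{s':d(s')\ge d(s)\}\le\frac{2\rho}{d(s)} .$$

Since also $b\le d$, we obtain $\bar b\le\sqrt{2\rho}$.

For small $\rho$, estimate (20) now gives $|y^\circ|,|z^\circ|\le M+1$. Hence almost every $q_s$ is feasible for the original data and has the same gain as for the truncated data. By (a), $\mathcal M_s(q_s)\le0$ almost everywhere. Then (21) yields

$$\Lambda\le C\rho^{3/2},$$

and (b) follows from (22).

The implication from (b) to (c) is immediate. Theorems 1 and 2 are proved. ∎

## 6 Selected applications

### 6.1 The boundary control and the strength of the new condition

In this subsection $\omega=1$, $n=m=1$, $f=0$, $y_0=0$, and the reference controls are zero. In each example a disturbance of the state disappears after one unit of time, so (A2) holds.

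*The usual global condition is false.* Let there be no distributed control, let $V=[-1,1]$, and take

$$h=v,\qquad\varphi=vz,\qquad g=e^{-t}(v^2-2e^ay).$$

All data are affine in the states and $R=0$, so the assumptions of [14] hold. Since $z=v$ and $y(t,0)=v(t)^2$, the objective equals $-\int_0^\infty e^{-t}v^2\,dt$. Thus $\hat v=0$ is the unique optimal control.

The adjoint system has the unique solution $\hat\xi=-2e^{a-t}(1-a)$, $\hat\zeta=0$. It gives $\mathcal H^b(t,v)=e^{-t}v^2$, which $\hat v$ strictly *minimizes*. By contrast, $\mathcal M_s=-e^{-s}v^2$, in agreement with Theorem 1.

The data $h=0$, $\varphi=v$, $g=e^{-t}(v^2-2e^ay^2)$ give the same objective and the same $\mathcal H^b$, through the mechanism known from [1, 16]. So neither the condition on $h$ nor the convexity can be dropped from Corollary 1(iii).

*The period part is needed.* Let there be no boundary control, and take $U=[0,1]$, $\varphi=0$, $h=u$, $g=e^{-t}(2z^2-u)$. Then $\hat\xi=0$ and $\hat\zeta=0$. The zero control maximizes $\mathcal H$ pointwise and is optimal for every cohort. Nevertheless, $p\equiv1$, $w\equiv0$ gives $\mathcal M_s=e^{-s}>0$.

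*The two parts must be coupled.* Take $U=V=[0,1]$, $h=0$, $\varphi=v$, $g=e^{a-t}(3yu-y-u)$. For $s>0$,

$$\mathcal M_s(p,v,w)=-\int_0^1e^{a-s}p\,da+e^{-s}\int_0^1(3vw-v-w)\,da .$$

Changing only $(p,v)$, or only $w$, gains nothing. The triple $(0,1,1)$ gains $e^{-s}$.

### 6.2 Optimal harvesting

*Linear renewal.* The model of [14, Section 6.2] has

$$f=-(\mu(a)+v)y,\qquad\varphi=z,\qquad h=\beta(a)y,\qquad g=e^{-rt}c(a)vy,\qquad V=[0,\bar v].$$

Here $\mu,\beta,c$ are bounded and nonnegative, $y_0>0$, and we assume $\int_0^\omega\beta>0$. The borderline case $\int_0^\omega e^{-ra-\int_0^a\mu}\beta(a)\,da=1$ is left undecided in [14]. We show that every WOO process satisfies (A2), for every $r$.

Harvesting multiplies the unharvested solution by $\exp(-\int_0^tv)$. Suppose that the objective value of $\hat v$ is infinite. Suspending the harvest on an interval $[0,\tau]$ with $\int_0^\tau\hat v>0$ multiplies all later revenue by a constant greater than one, which contradicts WOO. This is the postponement argument of [14]. Hence the value is finite.

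The function $\hat z$ is continuous and positive, so $\hat y(S,\cdot)$ is bounded away from zero for $S>\omega$. Linearity and positivity of the system then give $|y^\delta-\hat y|\le C\|\delta\|_\infty\,\hat y$ for $t\ge S$. Therefore $\varepsilon_S(T)\le C\int_T^\infty\!\int_0^\omega g(t,a)\,da\,dt\to0$.

*Density-dependent mortality.* The effort-control model of [17] has

$$f=-(\mu(a,z)+u)y,\qquad\varphi=v,\qquad h=y,\qquad g=e^{-rt}\big(c(t,a)uy-k(t)v/\omega\big),$$

with $U=[0,\bar u]$, $V=[0,\bar v]$, $r>0$, and bounded $c,k$. We assume (A1), $y_0\ge0$, and that $\mu$ is defined for all real $z$ and bounded below.

During its lifetime, each cohort is multiplied by a uniformly bounded factor. Solutions with small $\delta$ are therefore global and uniformly bounded. By Proposition 1(b), assumption (A2) holds whenever $|R(\theta,t)|\le Ce^{\gamma(\theta-t)}$ with some $\gamma<r$.

If $\mu=\mu_0(a)+\mu_1(z)$ with $\mu_1$ nondecreasing, then (A2) holds for *every* $r>0$. This includes the affine law used in [17]. To prove it, put

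$$\vartheta(t)=\int_S^t[\mu_1(z^\delta)-\mu_1(\hat z)]\,d\theta .$$

For $t\ge S+\omega$ we have $y^\delta(t,a)=\hat y(t,a)e^{\vartheta(t-a)-\vartheta(t)}$. Since $\hat y\ge0$, it follows that $\vartheta'(t)\le0$ at almost every such $t$ where $\vartheta(t)=\max_{[S,t]}\vartheta$. The symmetric statement holds at a running minimum. Together with (5), this gives

$$|\vartheta(t)|\le\max_{[S,S+\omega]}|\vartheta|\le C\|\delta\|_\infty .$$

Hence $|y^\delta-\hat y|\le C\|\delta\|_\infty$ for all $t\ge S$, and $\varepsilon_S(T)\le Ce^{-rT}$.

In both cases Theorem 1 applies to every WOO process, with

$$-\mathcal D\hat\xi=e^{-rt}c\hat u-(\mu+\hat u)\hat\xi+\hat\zeta,\qquad\hat\zeta(t)=-\int_0^\omega\hat\xi\,\mu_z\,\hat y\,da .$$

By Corollary 1, $\hat u$ maximizes $(e^{-rt}c-\hat\xi)\hat y\,u$ and $\hat v$ maximizes $(\hat\xi(t,0)-e^{-rt}k)v$. This provides the rigorous principle sought in [17] for these two cases. We do not settle the case of general $\mu$ with a small discount rate.

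### 6.3 A problem without multipliers

For ODEs a nontrivial, possibly abnormal, multiplier exists without any assumption at infinity [11]. This is not so here. Take $\omega=1$, $f=0$, $y_0=0$, $h=y$, $V=[-1,1]$, and

$$\varphi=z+\mathbf 1_{[0,1]}(t)\,v,\qquad g=\mathbf 1_{[0,1/2]}(t)\,v-e^{t^2}\frac{z^2}{1+z^2}.$$

Assumption (A1) holds. Put $x(t)=y(t,0)$. For $t>1$ we have $x=z$ and $z'(t)=x(t)-x(t-1)$.

Suppose that $\int_0^\infty e^{t^2}z^2/(1+z^2)\,dt<\infty$. Since $z'$ grows at most exponentially, $z$ decays faster than every exponential. Henry's theorem [12] states that a solution of a linear autonomous retarded equation with such decay vanishes for all large $t$. Applying it to $z'(t)=z(t)-z(t-1)$, $t>2$, and then stepping backwards in $z'(t)=x(t)-x(t-1)$, we get $x=0$. Hence $v=0$ on $[0,1]$.

Every other control thus gives $J_T\to-\infty$, and $\hat v=0$ is optimal.

With any multiplier $\lambda_0$ in front of $g$, the adjoint system reduces to

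$$\xi(t,a)=\int_t^{t+1-a}\zeta(\theta)\,d\theta,\qquad \zeta(t)=\xi(t,0).$$

In particular, $\zeta$ is continuous. Even the local condition for $v$ requires $\lambda_0\mathbf 1_{[0,1/2]}+\zeta=0$ almost everywhere on $[0,1]$. Therefore $\lambda_0=0$ and $\zeta=0$ on $[0,1]$. The relation $\zeta(t+1)=\zeta(t)+\zeta'(t)$ then gives $\zeta\equiv0$ and $\xi\equiv0$.

## Appendix

**Proof of Lemma 1.** Apply (10) on $[S,T]$ with the adjoint pair $(\xi^T,\zeta^T)$ and the reference controls. For these controls $\mathcal E$ and $\mathcal B$ are of second order in $(\Delta y,\Delta z)$. By (5),

$$I_{S,T}(\delta)=\langle\xi^T(S),\delta\rangle+O(\|\delta\|_\infty^2),\tag{23}$$

with a constant depending on $T$. Subtract (23) for $T$ from (23) for $T'\ge T$, replace $\delta$ by $\alpha\delta$, and let $\alpha\to0$. Taking the supremum over $\|\delta\|_\infty=1$ gives

$$\|\xi^{T'}(S,\cdot)-\xi^T(S,\cdot)\|_1\le\varepsilon_S(T).\tag{24}$$

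The differences $\eta=\xi^{T'}-\xi^T$ and $\nu=\zeta^{T'}-\zeta^T$ solve the homogeneous adjoint system on $D_S$. Put $N=\|\eta(S,\cdot)\|_1$, and set $\eta(S,a)=0$ for $a>\omega$. Integration along characteristics, followed by (7), gives

$$|\eta(t,a)|\le C\Big(|\eta(S,a+S-t)|+\int_t^S|\nu|\Big),\qquad|\nu(t)|\le C\Big(|\eta(S,S-t)|+N+\int_t^S|\nu|\Big),$$

with $C$ independent of $T,T'$. Integrating the second inequality and applying Gronwall's lemma yields $\int_0^S|\nu|\le CN$.

For $t<S-\omega$ the pointwise terms $\eta(S,\cdot)$ vanish, so $|\nu(t)|\le CN\le C\varepsilon_S(T)$. Since $S$ is arbitrary, $\zeta^T$ converges in $L_\infty^{\rm loc}$. Passing to the limit in (8) and (7) gives (12) and the adjoint system.

Finally, for $T'\ge T$,

$$|I_{S,T'}(\delta)-\langle\hat\xi(S),\delta\rangle|\le|I_{T,T'}(\delta)|+|I_{S,T}(\delta)-\langle\xi^T(S),\delta\rangle|+|\langle\xi^T(S)-\hat\xi(S),\delta\rangle|.$$

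Take the supremum over $T'$, divide by $\|\delta\|_\infty$, and let $\delta\to0$. By (A2), (23) and (24), the upper limit is at most $2\varepsilon_S(T)$. Letting $T\to\infty$ proves (13). ∎

**Proof of Lemma 2.** The first estimate in (18) follows from the boundedness of $h$. For the second, note that the initial value for $q_s$ differs from the reference one by at most $Cd(s)$. Its control differs from the reference one on a set of measure at most $d(s)$. Gronwall's lemma completes (18).

Put $N(t)=\|\Delta y(t,\cdot)\|_1$ and $\Delta z(s)=0$ for $s<0$. From (4), $|\Delta z(t)|\le C(N(t)+d(t))$. Along cohort $s=t-a$, Gronwall's lemma gives

$$|\Delta y(t,a)|\le C\Big(|\Delta z(s)|+d(s)+\int_0^t(|\Delta z|+\chi)\,d\theta\Big).$$

Integration in $a$ yields $N(t)\le C(\rho+\int_0^tN)$, so $N\le C\rho$. Substituting this bound back proves (19). The cohorts alive at time $S$ have $d=0$, which gives the estimate for $\Delta y(S,\cdot)$.

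Next,

$$|z(t)-z^\circ(t)|\le C(N(t)+|E_2|_t)\le C(\rho+\bar b).$$

The same bound holds for the difference of the initial values of $y$ and $y^\circ$ on each cohort. Along cohort $s$, their right-hand sides differ by at most

$$C\big(|y-y^\circ|+|\Delta z|+\chi+\mathbf 1_{E_1}\big).$$

The integral of the last three terms along the cohort is at most $C(\rho+|E_1|^s)$. Gronwall's lemma gives (20). ∎

**Proof of Corollary 1.** Fix $s>0$ at which (16) holds, and take $w=\hat u(s+\cdot,\cdot)$ throughout.

(i) Let $v=\hat v(s)$. Let $p$ equal a fixed $u\in U$ on a set $B$ of small measure $|B|$, and equal $\hat u(s,\cdot)$ elsewhere. Then $z_q-\hat z$ and $x-\hat y$ are $O(|B|)$, and the triple is feasible. By (17),

$$0\ge\mathcal M_s(q)=\int_B[\mathcal H(s,a,u)-\mathcal H(s,a)]\,da+O(|B|^2).$$

Thus the integrand is nonpositive for almost every $a$. Apply this to a countable dense subset of $U$ and use continuity in $u$.

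(ii) Take $p=\hat u(s,\cdot)$ and $v_\alpha=\hat v(s)+\alpha(v-\hat v(s))$. Then $z_q-\hat z$ and $x-\hat y$ are $O(\alpha)$, and the last term of (17) is $O(\alpha^2)$. By continuity of $\mathcal E_z$ and $\mathcal B_z$, replacing $z_q$ with $\hat z$ in the first two terms changes them by $o(\alpha)$. Hence

$$\mathcal H^b(s,v_\alpha)-\mathcal H^b(s,\hat v(s))\le o(\alpha).$$

Divide by $\alpha$ and let $\alpha\to0$.

(iii) Take $p=\hat u(s,\cdot)$ and any $v\in V$. The triple is feasible and $z_q=\hat z(s)$. The first two terms of (17) equal $\mathcal H^b(s,v)-\mathcal H^b(s,\hat v(s))$, and the last is nonnegative by convexity. ∎

**Proof of Proposition 1.** Write $\Delta y=y^\delta-\hat y$ and $\Delta z=z^\delta-\hat z$.

(a) Solutions of an affine system are global. Integration along the characteristics gives

$$\Delta z(\theta)=e(\theta)+\int_S^\theta K(\theta,t)\Delta z(t)\,dt=e(\theta)+\int_S^\theta R(\theta,t)e(t)\,dt.\tag{25}$$

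Here $e$ is the contribution of the cohorts alive at time $S$. It satisfies $|e|\le C\|\delta\|_\infty$ and vanishes after $S+\omega$.

For $\theta>S$ we also have $\Delta y(\theta+a,a)=Y(\theta+a;\theta,0)\varphi_z(\theta)\Delta z(\theta)$. Consequently, for $T\ge S+2\omega$,

$$|I_{T,T'}(\delta)|\le\int_T^\infty\!\!\int_0^\omega\ell(t)\big(|\Delta y|+|\Delta z|\big)\,da\,dt\le C\|\delta\|_\infty\int_S^{S+\omega}\!\!\int_{T-\omega}^\infty\lambda(\theta,t)\,d\theta\,dt .$$

The last double integral tends to zero by dominated convergence.

(b) Choose $\gamma'\in(\gamma,r)$, with $\gamma'<0$ if $\gamma<0$. The differences solve the linearized system with remainders that are uniformly quadratic near zero.

For small $\kappa>0$, multiply the remainders by Lipschitz cut-offs that equal one for $|\Delta y|,|\Delta z|\le\kappa$ and vanish when a state argument exceeds $2\kappa$ in norm. The modified system is globally Lipschitz, so it has a global solution. Its remainders are bounded by $C\kappa N(t)$, where

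$$N(t)=\|\Delta y(t,\cdot)\|_\infty+|\Delta z(t)|.$$

For finite $T$, let $\|\cdot\|_*$ be the essential supremum on $[S,T]$ with weight $e^{-\gamma'(t-S)}$. Equation (25) holds again. Now $e(\theta)$ also contains the remainders at times in $[\theta-\omega,\theta]$, so

$$\|e\|_*\le C(\|\delta\|_\infty+\kappa\|N\|_*).$$

The bound on $R$ gives $\|\Delta z\|_*\le C\|e\|_*$. Integration along characteristics then yields $\|N\|_*\le C(\|\delta\|_\infty+\kappa\|N\|_*)$, with $C$ independent of $T$ and $\kappa$. Fixing $\kappa$ small, we obtain

$$N(t)\le C\|\delta\|_\infty e^{\gamma'(t-S)},\qquad t\ge S.$$

If $\gamma'<0$, the cut-offs are never active for small $\delta$. The true solution is then global, and $\varepsilon_S(T)\le Ce^{(\gamma'-r)T}$.

If $\gamma'>0$, the cut-offs are inactive up to the time $T_\delta$ defined by $C\|\delta\|_\infty e^{\gamma'(T_\delta-S)}=\kappa$. After that time we use the additional hypothesis. Thus

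$$|I_{T,T'}(\delta)|\le C\|\delta\|_\infty e^{(\gamma'-r)T}+Ce^{-rT_\delta}.$$

Since $e^{-rT_\delta}=O(\|\delta\|_\infty^{r/\gamma'})=o(\|\delta\|_\infty)$, we again obtain $\varepsilon_S(T)\le Ce^{(\gamma'-r)T}\to0$. ∎
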